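# Support Vector Proliferation and Harmless Interpolation: Necessary and Sufficient Conditions for Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In some overparameterized models, the hard-margin support vector machine (SVM) fits its training labels exactly and therefore equals the minimum-norm interpolant. For kernels, this *support vector proliferation* (SVP) has been proved under concentration assumptions that also make the interpolation of noise harmless, and no converse has been available. We characterize the asymptotic form of SVP, in which all but $o(n)$ margins tend to one. The inputs are uniform on a torus of dimension $d\ge3$, the labels are noisy, and the kernels are any sequence with radially decreasing Fourier coefficients. Asymptotic SVP occurs if and only if interpolation is harmless and a ridge-shrunk version of the regression function is asymptotically bounded by one. Harmless interpolation is in turn equivalent to the effective-rank condition known for independent sub-Gaussian features, with no logarithmic loss. When that condition fails, a positive fraction of the margins exceed any given constant. It follows that the SVM and the interpolant estimate the regression function consistently for exactly the same kernels.

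## 1 Introduction

Two phenomena have shaped the theory of overparameterized learning. One is *harmless interpolation*: fitting noisy labels exactly need not damage predictions [4]. The other is that the choice of loss function can stop mattering. In high enough dimension, every training point of the hard-margin SVM is a support vector, and the SVM is then the minimum-norm interpolant (MNI) of the labels [13, 20]. These estimators are the limits of gradient descent on the logistic loss (up to scale) and on the squared loss.

Early proofs of SVP used independent features, which kernel methods do not have. Kaushik, McRae, Davenport and Muthukumar [16] proved SVP for structured features, including Fourier features. They assume that the residual Gram matrix is close in operator norm to a multiple of the identity, which makes interpolation harmless. They also assume that a certain "survival operator" shrinks the regression function in $L_\infty$. Their simulations show SVP outside the range of their theorem, and they ask for sharp lower bounds.

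This raises a basic question. Is harmless interpolation only a convenient route to SVP, or does SVP require it? For Fourier features in dimension at least three, we show that SVP requires it. Suitable forms of the two hypotheses of [16] are together necessary and sufficient.

### 1.1 Contributions

**A characterization of SVP.** Theorem 1 determines when all but $o(n)$ margins tend to one. The kernel may depend arbitrarily on $n$, and no decay rate is assumed. The theorem covers Gaussian, Laplace and Matérn kernels with any bandwidth, their spiky-smooth sums, and bi-level spectra.

**A converse for structured features.** Theorem 2 shows that when the effective rank is too small, the SVM is far from interpolating: a positive fraction of its margins exceed any fixed constant. In particular, exact SVP cannot hold with probability tending to one.

**Generalization without Gram matrix concentration.** Our sufficient condition needs only effective rank $\gg n$, where the residual Gram matrix can be nearly singular. The SVM and the MNI are consistent under the same necessary and sufficient condition. For a fixed kernel, the SVM converges to the regression function if and only if its fraction of support vectors tends to one (Corollary 3).

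### 1.2 Related work

**Support vector proliferation.** Sufficient conditions are known for Gaussian and independent sub-Gaussian features [13, 20], mixture models [9], and bounded orthonormal systems [16]. The converses in [1, 13] use independent features. These papers concern exact SVP. Our necessary conditions apply to that notion too, while our sufficient conditions give the asymptotic one. The reduction of an overparameterized SVM to squared-hinge minimization is due to Shamir [24] and, for Gaussian features, Zhou et al. [26]. Our sufficiency proof follows their strategy of comparing upper and lower bounds on the norm; see also [17].

**Harmless interpolation with kernels.** Bartlett et al. [4] introduced the effective-rank conditions for independent sub-Gaussian features. For general features, [5, 19] bound the least eigenvalue of the residual Gram matrix once an effective rank exceeds $n^2$. In fixed dimension, interpolation with standard kernels is inconsistent for regression [7, 8, 15, 21]; the Fourier analysis in [7] uses a grid design. Haas et al. [12] obtain consistency by adding a spike narrower than $n^{-2/d}$, the smallest distance between samples. In our setting the exact threshold is the typical spacing $n^{-1/d}$.

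Our proofs also use Ball's Markov type inequality [3] and the equilibrium-measure approach to Bernstein inequalities surveyed in [14]. The symmetrization in Lemma 5 is in the spirit of [23].

## 2 Background and setup

### 2.1 Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ carry the uniform measure $\mu$. Here $d$ is the input dimension, and $\ell=n^{1/d}$. Spatial distances $|\cdot|$ are in the maximum norm. Put
$$B_\rho=\{m\in\mathbb Z^d:|m|_2\le\rho\},\qquad N_\rho=\#B_\rho,$$
and let $\mathcal P_\rho$ be the real trigonometric polynomials with frequencies in $B_\rho$. We write $e_m(x)=e^{2\pi i m\cdot x}$, and $\|\cdot\|_2$ is the $L_2(\mu)$ norm. The symbol $\lesssim$ hides constants independent of $n$. Convergence in probability is over the sample and an independent test pair $(x,y)$.

### 2.2 Reproducing kernel Hilbert spaces

We consider kernels $k(x,x')=\sum_m\lambda_me_m(x-x')$ with summable $\lambda_m\ge0$. The associated space $\mathcal H$ has norm $\|f\|^2=\sum_m|\hat f_m|^2/\lambda_m$. With the eigenvalues sorted as $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$, the effective ranks are
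$$r_p=\frac{\sum_{j>p}\lambda_{(j)}}{\lambda_{(p+1)}}.$$
Since $r_{p+1}\ge r_p-1$, the quantity $p+r_p$ is nondecreasing.

A radially nonincreasing spectrum $\lambda'$ with sum one is a mixture $\sum_\rho\pi_\rho N_\rho^{-1}\mathbf 1_{B_\rho}$ of flat spectra, where $\sum_\rho\pi_\rho=1$. Cauchy–Schwarz at each frequency gives
$$\Big\|\sum_\rho\pi_\rho f_\rho\Big\|_{\lambda'}^2\le\sum_\rho\pi_\rho N_\rho\|f_\rho\|_2^2\qquad(f_\rho\in\mathcal P_\rho).\tag{1}$$

### 2.3 Classification setting

We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$ with $x_i\sim\mu$, $y_i\in\{\pm1\}$ and $\mathbf E[y\mid x]=\eta^*(x)$. The Gram matrix is $K=[k(x_i,x_j)]$. An estimator is *consistent* if $\hat\eta(x)-\eta^*(x)\to0$ in probability. Its excess classification risk is at most $\mathbf E\min(|\hat\eta-\eta^*|,1)$, which then tends to zero.

### 2.4 Ridgeless kernel regression

The MNI $\hat\eta_{\rm mni}$ minimizes $\|f\|$ subject to $f(x_i)=y_i$. It equals $\sum_jw_j(x)y_j$, where $w(x)=K^{-1}(k(x,x_j))_j$. Interpolation is *harmless* if the noise amplification $\sum_jw_j(x)^2$ tends to zero in probability. Following [16, 19], we define the idealized survival of $\eta^*$ by
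$$\bar\eta_n=\sum_m\frac{n\lambda_m}{n\lambda_m+\tau_n}\,\hat\eta^*_m\,e_m,\qquad\tau_n=\sum_{j>n}\lambda_{(j)}.$$

### 2.5 Kernel SVM

The SVM $\hat\eta_{\rm svm}$ minimizes $\|f\|$ subject to $y_if(x_i)\ge1$. The *margin* of point $i$ is $y_i\hat\eta_{\rm svm}(x_i)$. A *support vector* is a point with margin exactly one. *Asymptotic SVP* holds if, for every $\varepsilon>0$, the fraction of margins above $1+\varepsilon$ tends to zero in probability.

## 3 Main results

### 3.1 Feature model and spectral conditions

The following assumption is in force throughout.

**Assumption 1.**

1. The dimension $d\ge3$ and the measurable function $\eta^*$ are fixed, with $|\eta^*|\le1-\gamma$ for some $\gamma\in(0,1)$.
2. For each $n$, $\lambda_m$ is a nonincreasing function of $|m|_2$. It may depend on $n$ arbitrarily.
3. The number of nonzero eigenvalues, which may be infinite, divided by $n$ tends to infinity.

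The features are analytic and linearly independent, so $K$ is almost surely invertible for large $n$. Our results involve two conditions.

- **(R) Effective rank.** For every $\varepsilon>0$, $r_{\lfloor\varepsilon n\rfloor}/n\to\infty$.
- **(S) Bounded survival.** For every $\varepsilon>0$, $\mu\{|\bar\eta_n|>1+\varepsilon\}\to0$.

By monotonicity of $p+r_p$, condition (R) holds if and only if $r_p/n\to\infty$ for some $p=o(n)$. This is the condition that controls the variance in [4]. Condition (S) is an in-measure form of the $L_\infty$ assumption in [16].

### 3.2 Necessary and sufficient conditions for SVM equivalence

**Theorem 1 (Characterization of SVP).** *Asymptotic SVP holds if and only if (R) and (S) hold. In that case,*
$$\hat\eta_{\rm svm}(x)-\bar\eta_n(x)\to0\quad\text{and}\quad\hat\eta_{\rm mni}(x)-\bar\eta_n(x)\to0$$
*in probability. If also $\mu\{|\bar\eta_n|>1-\delta\}\to0$ for some $\delta>0$, then the fraction of support vectors tends to one.*

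**Theorem 2 (The effective-rank dichotomy).**

(a) *Interpolation is harmless if and only if (R) holds.*

(b) *Suppose $r_{\lfloor\varepsilon n\rfloor}=O(n)$ along a subsequence, for some $\varepsilon>0$. Then for every $M<\infty$, the expected fraction of margins above $M$ has a positive lower limit along that subsequence.*

Some restriction on the dimension is necessary. On the circle, $\lambda_m=(1+m^2)^{-1}$ gives a first-order Sobolev norm. Clipping a function to $[-1,1]$ does not increase this norm (the classical Markov property [10]), and it preserves the SVM constraints. So the SVM equals the MNI on every data set, although $r_p\asymp p$ and (R) fails.

#### 3.2.1 Implications for the bi-level ensemble and standard kernels

In the bi-level ensemble [16, 20], $\lambda_m=1$ on a ball of $\asymp n^r$ frequencies. On the rest of a ball of $\asymp n^\beta$ frequencies it equals $n^{-\beta+r+q}$, and elsewhere it is zero. The admissible parameters are $\beta>1$, $0<r<1$ and $q\le\beta-r$.

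**Corollary 1 (Bi-level ensemble).** *For all admissible parameters, the fraction of support vectors tends to one, and $\hat\eta_{\rm svm}(x)-\hat\eta_{\rm mni}(x)\to0$ in probability.*

For comparison, [16] proves exact SVP when $\beta>3$, $r<2/3$ and $q>(1-r)/2$.

**Corollary 2 (Standard kernels).** *Let $\lambda_m=\Psi(b_n|m|_2)$, where $\Psi(t)=e^{-t^2}$ or $\Psi(t)=(1+t^2)^{-\nu}$ with $\nu>d/2$. Asymptotic SVP holds if and only if $nb_n^d\to0$. In that case both estimators tend to zero at a test point.*

### 3.3 Generalization of the kernel SVM

**Corollary 3 (Consistency does not depend on the loss).** *The following are equivalent.*

1. *The SVM is consistent.*
2. *The MNI is consistent.*
3. *Condition (R) holds and $\|\bar\eta_n-\eta^*\|_2\to0$.*

*Suppose $\|\bar\eta_n-\eta^*\|_2\to0$, as is the case for every fixed kernel. Then these statements hold if and only if the fraction of support vectors tends to one.*

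Compression bounds certify generalization when there are few support vectors. Here consistency requires almost every point to be one. The corollaries are proved in Appendix C.

## 4 Proofs of main theorems

### 4.1 Overview of analysis

We start from leave-one-out identities, as in [13]. A superscript $(j)$ means training on the first $j$ points, still with the $n$th kernel. For $M\ge1$ put
$$\Theta_j(M)=\mathbf P\big(y\hat\eta^{(j)}_{\rm svm}(x)>M\big).$$

**Lemma 1 (Leave-one-out).**

(a) *With $j+1$ training points, the expected fraction of margins above $M$ is $\Theta_j(M)$. Moreover, $\Theta_j(M)^2\le\Theta_{j+1}(M)$.*

(b) *If interpolation is harmless and $\eta^*=0$, then $\mathbf P(|\hat\eta_{\rm mni}(x)|>1)\to0$ and $\mathbf P(y_i(K^{-1}y)_i<0)\to0$.*

*Proof.* (a) Adding a constraint that is already satisfied leaves the SVM unchanged. A violated constraint becomes active. This gives the first claim by exchangeability. For the second, consider the event that point $j+1$ and the test point both have margin above $M$ under $\hat\eta_{\rm svm}^{(j)}$. Its probability is at least $\Theta_j(M)^2$ by Jensen's inequality, and on it the estimator does not change.

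(b) The interpolant of $n-1$ points is also the MNI of its own $n$ values. Hence
$$w_j^{(n-1)}(x)=w_j^{(n)}(x)+w_n^{(n)}(x)\,w_j^{(n-1)}(x_n).$$
With probability tending to one, the Euclidean norms therefore satisfy $|w^{(n-1)}(x)|_2\le\varepsilon+\varepsilon|w^{(n-1)}(x_n)|_2$, and likewise with $x$ and $x_n$ exchanged. So $|w^{(n-1)}(x)|_2\to0$ in probability. Now apply Chebyshev's inequality and the identity $(K^{-1}y)_n=(K^{-1})_{nn}\big(y_n-\hat\eta^{(n-1)}_{\rm mni}(x_n)\big)$. ∎

The theorems follow from two propositions.

**Proposition 1 (Necessity).** *Suppose that along a subsequence, either $\Theta_n(M)\to0$ for some $M\ge1$ or interpolation is harmless. Then (R) holds along that subsequence.*

Define the residual $\operatorname{res}(y,t)$ to be $y(1-yt)_+$ for the SVM and $y-t$ for the MNI. In both cases $t\mapsto\mathbf E[\operatorname{res}(y,t)^2\mid x]$ is $\gamma$-strongly convex.

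**Proposition 2 (Limits of the estimators).** *Assume (R), and take a subsequence along which every $\kappa_m=\lim n\lambda_m/\tau_n$ exists in $[0,\infty]$. Each estimator, trained on $n$ or $n-1$ points, converges in probability at a test point to the unique minimizer in $L_2(\mu)$ of*
$$J(g)=\sum_m\frac{|\hat g_m|^2}{\kappa_m}+\mathbf E\operatorname{res}(y,g(x))^2,$$
*where $0/0=0$.*

*Proof of Theorems 1 and 2.* Condition (R) is unchanged when the sample size $n$ is replaced by $n-1$. So Lemma 1(a) and Proposition 1 give Theorem 2(b). In particular, asymptotic SVP implies (R).

Now assume (R). Every subsequence has a further subsequence as in Proposition 2. Call the two limits $g_{\rm svm}$ and $g_{\rm mni}$. The Fourier coefficients of $g_{\rm mni}$ are $\hat\eta_m^*\kappa_m/(1+\kappa_m)$, so $\bar\eta_n\to g_{\rm mni}$ in $L_2$.

The two losses have the same derivative on $[-1,1]$. If either minimizer is bounded by one, it therefore satisfies the optimality condition of the other problem, and the two coincide.

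By Lemma 1(a), asymptotic SVP along the subsequence is equivalent to $|g_{\rm svm}|\le1$ a.e., because both labels have conditional probability at least $\gamma/2$. Condition (S) is equivalent to $|g_{\rm mni}|\le1$ a.e. If the common limit is bounded by $1-\delta$, then $\Theta_{n-1}(1)\to0$. This proves Theorem 1.

Finally, take $\eta^*=0$. Under (R), Proposition 2 gives $\sum_jw_j(x)y_j\to0$ in probability. The Paley–Zygmund inequality for Rademacher sums then shows that interpolation is harmless. The converse is part of Proposition 1. ∎

### 4.2 Necessity of the effective-rank condition

The idea is to find many small clusters whose labels form a step. Reversing a step changes the estimator little in norm, because a smooth ramp satisfies the new constraints. If the margins are bounded, however, the estimator must follow the step itself. We show that neither its high nor its low frequencies can do so.

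**Normalization.** Suppose Proposition 1 fails. Along a subsequence, $r_p\le C_0n$ for $p=\lfloor\varepsilon_0n\rfloor$, where we may take $\varepsilon_0\le1$. Constants below may depend on $d,M,\varepsilon_0,C_0$, but not on the small parameter $\varepsilon$ introduced later.

In the harmless case we work with the MNI, $\eta^*=0$ and $M=1$. Otherwise we work with the SVM. Call a training point *wild* if $y_i(K^{-1}y)_i<0$ (MNI) or its margin exceeds $M$ (SVM). Lemma 1 and Assumption 1 give
$$\mathbf E\,\#\{\text{wild points}\}=o(n),\qquad\mathbf E\,\mu\{|\hat\eta|>M\}=o(1).\tag{2}$$

Fix $R=R(d)\ge3$ with $N_{R\ell/3}\ge100n$. Put $\theta=\min_{B_{R\ell}}\lambda_m>0$ and $\lambda'=\min(\lambda,\theta)$. Rescale the kernel so that $\sum\lambda'_m=1$, which changes neither estimator. Then $\theta\le1/n$, and the mixture representing $\lambda'$ uses only radii $\rho\ge R\ell$. Also $1\le(p+r_p)\lambda_{(p+1)}$, so for some constant $b\in(0,1)$,
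$$\lambda_m\gtrsim1/n\qquad(m\in B_{b\ell}).\tag{3}$$

Write $f=f_{\rm lo}+f_{\rm hi}$ for the parts of $f$ with frequencies inside and outside $B_{R\ell}$. Then $\|f_{\rm hi}\|_\infty\le\|f\|$ and $\|f_{\rm hi}\|_2^2\le\|f\|^2/n$.

**Steps.** Tile the torus by cells of side $s=1/\lceil\ell\rceil$. Let $Z=Z_1\cup Z_2\cup Z_3$ consist of three disjoint sets of $L$ sample points in a cell $Q$. Put $\sigma=-1$ on $Z_1$ and $\sigma=1$ on $Z_2\cup Z_3$, and define
$$\Lambda f=\sum_{j=1}^3\frac{c_j}{L}\sum_{z\in Z_j}f(z),\qquad(c_1,c_2,c_3)=\Big(\frac{-M}{M+1},\,1,\,\frac{-1}{M+1}\Big).$$
Then
$$1\le\sigma f\le M\text{ on }Z\quad\Longrightarrow\quad\Lambda f\ge1.\tag{4}$$
We call $Z$ a *step* with parameters $(h,\varepsilon)$ if the following hold.

- (i) Some $u\in\mathcal H$ vanishes at all sample points outside $Z$, satisfies $\sigma u\ge1$ on $Z$, and has $\|u\|\le C/h$.
- (ii) $|\Lambda f_{\rm hi}|\le\varepsilon h\|f\|$ for all $f\in\mathcal H$.
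- (iii) $|\Lambda f|\le Ch^2\big(s\sup_Q|\nabla f|+s^2\sup_Q|\nabla^2f|\big)$ for all smooth $f$.

**Lemma 2 (Steps are common).** *There is a constant $C$ with the following property. For each small $\varepsilon$ there are $L$ and $h_0,p_0>0$ such that, for every large $n$ and some $h\in[h_0,\varepsilon]$, each cell contains a step with probability at least $p_0$.*

*Proof.* By translation invariance, take $Q$ centered at the origin. Write $x^1$ for the first coordinate and $\mathbf e$ for the first basis vector.

*Choice of scale.* Put
$$V(h)=h^{-2}s^{1-d}\sum_{j\in\mathbb Z}\lambda'_{j\mathbf e}\min(|j|hs,1)^4 .$$
Summing over dyadic $h$ gives
$$\sum_hV(h)\lesssim s^{3-d}\sum_jj^2\lambda'_{j\mathbf e}\lesssim\sum_\rho\pi_\rho(s\rho)^{3-d}\lesssim1,$$
where the last bound uses $d\ge3$. So for $h_0=h_0(\varepsilon)$ small enough, some $h\in[h_0,\varepsilon]$ has $V(h)\le\varepsilon^3$.

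*A function vanishing on the other points.* Consider the first $n-3L$ sample points. In the span of $\{e_m:m\in B_{\rho/3}\}$, let $P$ be the $L_2$ projection onto the span of their evaluation functionals. Since $\sum_m\|Pe_m\|_2^2\le n$, some $m$ has $\|Pe_m\|_2^2\le n/N_{\rho/3}$. Then
$$v_\rho=\operatorname{Re}(e_{-m}Pe_m)\in\mathcal P_{2\rho/3}$$
equals one at these points. We carry out this construction after an independent uniform translation, and then translate back. This ensures $\mathbf Ev_\rho(x)^2\le n/N_{\rho/3}$ at every fixed $x$. Hence $v=\sum_\rho\pi_\rho v_\rho$ has $\mathbf Ev(x)^2\le1/100$.

Choose $\varphi\in\mathcal P_{b\ell}$ with $\|\varphi\|_2^2\lesssim1/n$ and $\varphi(x)/x^1\ge1/s$ on $Q$. For instance, take a constant times $\sin(2\pi jx^1)$ times the normalized tensor Dirichlet kernel of order $j$, where $j=\lfloor c\ell\rfloor$ and $c$ is small. By (3), $\|\varphi\|\lesssim1$. By (1),
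$$\mathbf E\|\varphi v\|^2\le\sum_\rho\pi_\rho N_\rho\frac n{N_{\rho/3}}\|\varphi\|_2^2\lesssim1.$$
Put $u=2\varphi(1-v)/h$.

*Placing the last $3L$ points.* Let $(t_1,t_2,t_3)=(-3,0,3M)\,hs\,\mathbf e$. Let $\Gamma$ be the part of the slab $Q\cap\{hs\le x^1\le2hs\}$ on which $|v(x+t_j)|\le1/2$ for all three $j$. For small $\varepsilon$, the translated slabs lie in $Q$. By Markov's inequality, with probability at least $1/2$ we have both $\mu(\Gamma)\ge hs^d/2$ and $\|u\|\le C/h$.

Given this, the last $3L$ points fall in the sets $\Gamma+t_j$, in prescribed groups of $L$, with probability at least $(hs^d/2)^{3L}$. Property (i) then holds. Conditionally, these points are independent and uniform in their sets. So the mean of $\Lambda f$ is the average $\bar\Lambda f$ over $\Gamma$ of
$$\Delta f(x)=\sum_jc_jf(x+t_j).$$

The operator $\Delta$ annihilates affine functions. Thus $\bar\Lambda$ satisfies (iii), and the Fourier multiplier of $\Delta$ is $O(\min(|m^1|hs,1)^2)$. Apply Parseval in the last $d-1$ coordinates, Cauchy–Schwarz in the first, and $\lambda'_m\le\lambda'_{m^1\mathbf e}$. This gives
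$$|\bar\Lambda f_{\rm hi}|^2\le2s^{1-d}\sup_{x^1}\int_{\mathbb T^{d-1}}|\Delta f_{\rm hi}(x^1,x')|^2\,dx'\lesssim h^2V(h)\|f\|^2.$$
As a functional on the high frequencies, $\Lambda-\bar\Lambda$ has expected squared norm at most $3/L$. The expected Wasserstein distance between each of the three empirical measures and its mean is $s\cdot o_L(1)$, uniformly in $\Gamma$. For $L$ large in terms of $\varepsilon$, properties (ii) and (iii) therefore hold with conditional probability at least $1/2$.

*Counting.* By exchangeability, the number of ordered $3L$-tuples forming a step in $Q$ has mean at least $c(\varepsilon)>0$. This number is at most the $3L$th power of the number of sample points in $Q$, so its second moment is bounded. Cauchy–Schwarz completes the proof. ∎

The low frequencies may have arbitrarily large eigenvalues, so the norm does not control them. We use the following inequality instead. It is proved in Appendix A.

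**Lemma 3 (Bernstein inequality in measure).** *Let $T$ be a trigonometric polynomial of degree at most $N$ in each variable. For $t>0$ and $0<r\le c_d$,*
$$\mu\Big\{x:\max_{z\in\mathbb C^d,\,|z|\le r}|T(x+z)|>te^{C_dNr}\Big\}\le C_d\,\mu\{|T|>t\}.$$

*Proof of Proposition 1.* Fix a small $\varepsilon$. Using the inputs only, select one step $(Z_Q,\sigma_Q,\Lambda_Q,u_Q)$ in each cell that has one.

*Reduction to a cube.* Generate each label as a fair coin with probability $\gamma$, and otherwise with mean $\eta^*/(1-\gamma)$. Call a cell *active* if all labels on its step are fair coins and equal $\omega_Q\sigma_Q$ for a sign $\omega_Q$. The number $a$ of active cells satisfies $a\le n$ and $\mathbf Ea\ge c(\varepsilon)n$.

Condition on everything except the signs of the active cells. Then $\omega$ is uniform on $\{\pm1\}^a$. Write $f_\omega$ for the estimator. By Markov's inequality, we can fix a value of the conditioning for each large $n$ such that $a\ge c(\varepsilon)n/2$ and (2) holds with the expectation over $\omega$ alone.

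*Reversing one step.* Call $Q$ *tame at $\omega$* if $Z_Q$ contains no wild point. Let $\omega^Q$ be $\omega$ with $\omega_Q$ reversed, and suppose $Q$ is tame at both. Put
$$f=f_\omega,\qquad f'=f_{\omega^Q},\qquad U=(M+1)\,\omega_Qu_Q.$$
Then $f'+U$ satisfies the margin constraints of $\omega$, and $f-U$ satisfies those of $\omega^Q$. Hence
$$\langle f,\,f'+U-f\rangle\ge0,\qquad\langle f',\,f-U-f'\rangle\ge0.$$
For the SVM these are the optimality conditions. For the MNI, the perturbations vanish at the sample points outside $Z_Q$, and the dual coefficients on $Z_Q$ have the signs of the labels. Adding the two inequalities gives
$$\|f_\omega-f_{\omega^Q}\|\le\|U\|\le C/h.\tag{5}$$

*Reversing many steps.* Consider the Markov chain that picks a uniform active cell and reverses it if it is tame both before and after. Its transition matrix is symmetric. Start at a uniform $\omega$ and run $a$ steps, reaching $\omega'$. The pair $(\omega,\omega')$ is exchangeable. Put $F=f_\omega-f_{\omega'}$.

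Every eigenvalue $\xi$ of the chain satisfies $1-\xi^a\le a(1-\xi)$. Expanding in eigenvectors, as in [3], and using (5) gives
$$\mathbf E\|F\|^2\le C^2a/h^2.\tag{6}$$
Each cell is picked exactly once with probability at least $1/e$. By (2), the expected number of refused moves is $o(a)$. Thus
$$\mathbf E\,\#\{Q:\omega_Q\ne\omega'_Q\}\ge(1/e-o(1))\,a.\tag{7}$$

*Low frequencies.* Let $t=h^{-3/2}+2M$. By (2), (6) and Chebyshev's inequality,
$$\mathbf E\,\mu\{|F_{\rm lo}|>t\}\le\mathbf E\,\mu\{|F_{\rm hi}|>h^{-3/2}\}+o(1)\lesssim ha/n+o(1).$$
Apply Lemma 3 with $N=R\ell$ and $r=2s$. In expectation, at most $(Ch+o(1))a$ cells lie entirely in the exceptional set. On every other active cell, Cauchy's estimates and (iii) give
$$|\Lambda_QF_{\rm lo}|\le Ch^2t\le1.$$

*High frequencies.* Let $\operatorname{clip}$ denote truncation to $[-1,1]$, and put
$$X=\sum_{Q\text{ active}}\omega_Q\operatorname{clip}(\Lambda_QF_{\rm hi}).$$
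The terms with $\omega_Q=\omega_Q'$ change sign when $\omega$ and $\omega'$ are exchanged, so they have mean zero. If $\omega_Q\ne\omega'_Q$ and $Q$ is tame at both, then (4) gives $\omega_Q\Lambda_QF\ge2$. The term then equals one unless $Q$ is exceptional. By (2) and (7),
$$\mathbf EX\ge(1/e-C\varepsilon-o(1))\,a.$$

On the other hand, (6) shows that $\|F\|\le A:=4C\sqrt a/h$ with probability at least $15/16$. The Rademacher contraction inequality [18] and (ii) give
$$\mathbf EX\le\frac a{16}+\mathbf E\sup_{\|f\|\le A}\sum_Q\omega_Q\Lambda_Qf_{\rm hi}\le\frac a{16}+A\varepsilon h\sqrt a=\Big(\frac1{16}+4C\varepsilon\Big)a.$$
For small $\varepsilon$ these bounds contradict each other. ∎

### 4.3 Sufficiency of the effective-rank condition

Assume (R), and choose $p=o(n)$ with $r_p/n\to\infty$. Now put $\theta=\lambda_{(p+1)}$ and $\lambda'=\min(\lambda,\theta)$, and rescale so that $\sum\lambda'_m=(p+r_p)\theta=1$. Then $n\theta\to0$ and $\tau_n\to1$.

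Split $k=k_G+k_R$, with spectra $\lambda-\lambda'$ and $\lambda'$. The kernel $k_G$ has rank at most $p$. The residual kernel satisfies
$$k_R(x,x)=1,\qquad\|k_R(x,\cdot)\|_2^2\le\theta,\qquad\|f\|_2^2\le\theta\|f\|_R^2.$$
By [2], $\|f\|^2$ is the minimum of $\|f_G\|_G^2+\|f_R\|_R^2$ over decompositions $f=f_G+f_R$.

The residual Gram matrix $K_R$ can have eigenvalues near zero. The next lemma, proved in Appendix B, limits their effect.

**Lemma 4 (Diagonal bound on the inverse).** *With probability tending to one, $K_R^{-1}\preceq\operatorname{diag}(D_1,\dots,D_n)$. Here each $D_i$ is independent of $(x_i,y_i)$, and $\mathbf ED_i^{1.01}\lesssim1$.*

**Lemma 5 (Residual quadratic forms).**

(a) $\mathbf E\max_{\alpha\in[-1,1]^n}|\alpha^\top(K_R-I)\alpha|=o(n)$.

(b) *If deterministic functions $a_n(x,y)$ converge to $a(x,y)$ in $L_2$, and $\mathbf a=(a_n(x_i,y_i))_i$, then $\mathbf a^\top K_R^{-1}\mathbf a/n\to\mathbf Ea^2$ in probability.*

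*Proof.* (a) Averaging over random bipartitions reduces the claim to bounding
$$\mathbf E\max_\alpha\sum_{j\notin S}|f_\alpha(x_j)|,\qquad f_\alpha=\sum_{i\in S}\alpha_ik_R(\cdot,x_i),$$
for a fixed index set $S$. By symmetrization and contraction, this is at most
$$n\sqrt\theta\;\mathbf E\max_\alpha\|f_\alpha\|_R+2\sum_{i\in S}\mathbf E\Big|\sum_{j\notin S}\epsilon_jk_R(x_i,x_j)\Big|,$$
where the $\epsilon_j$ are random signs. The second term is at most $2n\sqrt{n\theta}$. The same two tools give
$$\mathbf E\max_\alpha\|f_\alpha\|_R=\mathbf E\sup_{\|f\|_R\le1}\sum_{i\in S}|f(x_i)|\le n\sqrt\theta+2\sqrt n.$$
The total is $O(n\sqrt{n\theta})=o(n)$.

(b) On the event of Lemma 4, the quadratic form of any function $a$ is at most $\sum_iD_ia(x_i,y_i)^2$. This sum has mean $O(n\mathbf Ea^2)$. By the triangle inequality, we may therefore assume that $a_n=a$ is bounded. With $z=(K_R-I)\mathbf a$,
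$$\mathbf a^\top K_R^{-1}\mathbf a=|\mathbf a|_2^2-\mathbf a^\top(K_R-I)\mathbf a+z^\top K_R^{-1}z.$$
By (a) and the law of large numbers, it suffices to show $\mathbf ED_iz_i^2\to0$.

The conditional mean $\mathbf E[z_i\mid x_i]$ has $L_2$ norm $O(n\theta)$ and is independent of $D_i$. Given $x_i$, the remainder is a sum of independent, bounded, centered variables with total variance $O(n\theta)$. All its moments tend to zero by Rosenthal's inequality. Hölder's inequality finishes the proof. ∎

*Proof of Proposition 2.* Let $g$ minimize $J$. Let $\hat\eta=f_G+f_R$ be the optimal decomposition of the estimator. The argument is the same for $n$ and $n-1$ points.

*Upper bound.* Take Fourier truncations $g_n$ of $g$ with a cutoff that grows slowly enough. Then $g_n\to g$ in $L_2$ and $\|g_n\|_G^2/n\to\sum|\hat g_m|^2/\kappa_m$. Adding to $g_n$ the $k_R$-interpolant of the values $\operatorname{res}(y_i,g_n(x_i))$ produces a feasible function. Lemma 5(b) gives
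$$\|\hat\eta\|^2/n\le J(g)+o_P(1).$$
In particular, $\|f_R\|_2^2=O_P(n\theta)\to0$.

*Lower bound.* Fix $B$, and let $\alpha_i$ be $\operatorname{res}(y_i,f_G(x_i))$ truncated to $[-B,B]$. Feasibility of $\hat\eta$ gives $\alpha_if_R(x_i)\ge\alpha_i^2$. By Lemma 5(a),
$$\|f_R\|_R^2\ge2\sum_i\alpha_if_R(x_i)-\alpha^\top K_R\alpha\ge\sum_i\alpha_i^2-o_P(n).$$
The function $f_G$ lies in a linear space of dimension at most $p=o(n)$. The uniform law of large numbers for VC-subgraph classes [25] therefore applies to the truncated loss, with error $O_P(\sqrt{(p+1)/n})$. For every $B$ we obtain
$$\frac{\|f_G\|_G^2}n+\mathbf E_{x,y}\min\{\operatorname{res}(y,f_G(x))^2,B^2\}\le J(g)+o_P(1).\tag{8}$$

*Identification of the limit.* It remains to show that $f_G\to g$ in measure. After passing to a subsequence, the errors in (8) vanish almost surely for all integer $B$. We argue pathwise and let $B=B_n\to\infty$ slowly.

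Where $|f_G|>B_n-1$, the conditional truncated loss is at least $\gamma B_n^2/2$. So this set has vanishing measure. Let $\tilde f_n$ equal zero there and $f_G$ elsewhere. Then (8) holds with the untruncated loss of $\tilde f_n$, so $\tilde f_n$ is bounded in $L_2$. Pass to a weak limit $\tilde f$. We claim that
$$\sum_m|\hat{\tilde f}_m|^2/\kappa_m\le\liminf\|f_G\|_G^2/n.\tag{9}$$

This is trivial if every $\kappa_m$ is infinite. Otherwise, by monotonicity, $n\lambda_m$ is uniformly bounded outside a fixed finite set of frequencies. The part of $f_G$ outside that set is then bounded in $L_2$. The remaining part lies in a fixed finite-dimensional space and is bounded in measure, so it is bounded in $L_2$ as well. Hence $f_G-\tilde f_n\to0$ in $L_1$, and Fatou's lemma gives (9).

Strong convexity of the loss, together with (8) and (9), yields
$$J(\tilde f)+\tfrac\gamma2\limsup\|\tilde f_n-\tilde f\|_2^2\le J(g).$$
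So $\tilde f=g$, and the convergence is strong. ∎

## 5 Discussion

For radial Fourier kernels in dimension at least three, SVP forces harmless interpolation. Conversely, harmless interpolation gives asymptotic SVP exactly when the shrunken signal stays in $[-1,1]$. The dimension is used twice: in the choice of scale in Lemma 2, and in the moment bound of Lemma 7.

The results have several limits. They give no rates, and consistency is in probability at a test point rather than in mean square. The sufficient conditions allow $o(n)$ exceptional training points. When (R) fails, the SVM does not converge to $\eta^*$, but we make no claim about its sign. Dimension two, nonuniform designs, and dot-product kernels on spheres are not covered.

## Appendix A. Proof of Lemma 3

Let $E$ be a compact subset of the unit circle with normalized length $\mu(E)=1-\delta\ge1/2$. Let $\nu$ be its equilibrium measure, and put
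$$G(\zeta)=\int\log|\zeta-\xi|\,d\nu(\xi)-\log\operatorname{cap}E.$$
We use the following standard facts [22].

- $G$ is nonnegative and subharmonic, and it vanishes almost everywhere on $E$.
- Every polynomial satisfies $|P|\le\sup_E|P|\cdot e^{G\deg P}$ (Bernstein–Walsh).
- $\nu\ge\mu|_E$, by domain monotonicity of harmonic measure.

The last fact shows that $\nu-\mu$ has total variation at most $2\delta$. In the open disc, $G$ is the real part of an analytic function with derivative
$$-\int\frac{\bar\xi}{1-\zeta\bar\xi}\,d(\nu-\mu)(\xi).$$
The radial maximal function of a Cauchy transform satisfies a weak $(1,1)$ bound [11]. So outside a set of measure $O(\delta)$, each $\xi$ on the circle has $G(\xi)=0$, and this derivative is bounded by one on the radius to $\xi$. By upper semicontinuity, $G((1-r)\xi)\le r$.

Fix such a $\xi$ and a small $r$. The Poisson kernel satisfies
$$\int_{|\zeta|<1,\ |\zeta-\xi|<Cr}P(\zeta,\xi')\,dA(\zeta)\lesssim r^2P((1-r)\xi,\xi'),$$
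as one checks separately for $|\xi'-\xi|\le2Cr$ and its complement. Since $G$ is nonnegative and harmonic in the disc, its average over this region is $O(r)$. The identity $G(\zeta)=G(1/\bar\zeta)+\log|\zeta|$ gives the same bound outside the disc. Subharmonicity now yields $G=O(r)$ within distance $O(r)$ of $\xi$.

Write a one-variable $T$ as $\zeta^{-N}P(\zeta)$ with $\deg P\le2N$. We obtain
$$\max_{|z|\le r}|T(x+z)|\le e^{CNr}\sup_E|T|$$
outside a set of measure $C\delta$ that depends only on $E$. For $\delta>1/2$ this holds trivially with $C\ge2$.

In $d$ variables, let $T_j(x)$ be the maximum of $|T(x+z)|$ over complex shifts of size at most $r$ in the first $j$ coordinates. On each line in direction $j$, apply the preceding bound with $E=\{T_{j-1}\le t\}$, simultaneously for all shifts in the earlier coordinates. Fubini's theorem gives
$$\mu\{T_j>te^{CNr}\}\le C\mu\{T_{j-1}>t\}.$$
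Iterating $d$ times proves the lemma. ∎

## Appendix B. Proof of Lemma 4

We first construct bounded Lagrange functions. On a torus of side $S$, a trigonometric polynomial has *bandwidth* at most $b$ if it uses only the functions $e^{2\pi im\cdot z/S}$ with $|m|_\infty\le bS$. Bandwidths add under multiplication.

Let $\chi_b$ be the $2d$th power of the normalized tensor Dirichlet kernel of order $\lfloor bS/(2d)\rfloor$. It has bandwidth at most $b$ and satisfies
$$\chi_b(0)=1,\qquad0\le\chi_b(z)\le\min\{1,C(b|z|)^{-d-1}\}.$$

**Lemma 6 (Separated sets).** *Let $Y$ be $\delta$-separated and $0<\epsilon\le1/4$. There is a real $v$ of bandwidth $O(\delta^{-1}\epsilon^{-1/(d+1)})$ with $|v|\le1$, $v=0$ on $Y$, and $v\ge1-2\epsilon$ at distance at least $\delta$ from $Y$. If $Y$ is invariant under coordinate reflections, so is $v$.*

*Proof.* Choose $b$ of the stated order so that, for every $z$, the sum of $\chi_b(z-y)$ over $y\in Y$ with $|z-y|\ge\delta/2$ is at most $\epsilon$. By diagonal dominance, there are unique coefficients with $\sum_ya_y\chi_b(\cdot-y)=1$ on $Y$, and $|a_y-1|\le1/3$. This sum takes values in $[0,2]$. Let $v$ be one minus the sum. ∎

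Take $S$ to be a power of two with $2n\le S^d<2^{d+1}n$. Let $\Pi$ be a unit-intensity Poisson process on the torus of side $S$. Divide each unit lattice cube repeatedly into $B=8^d$ subcubes, so that generation $i$ has side $8^{-i}$.

Call a cube *crowded* if it has the origin as a corner or contains more than $m_0$ points. Here $m_0=m_0(d)$ is chosen below. Ancestors of crowded cubes are crowded. For $y\in\Pi$, let $\operatorname{dep}(y)$ be the number of crowded cubes of generation at least one that contain $y$.

**Lemma 7 (Moments of depth).** *Let $A=16^{2.2}$. For every $z>0$ and every unit cube $Q$,*
$$\mathbf E\prod_{y\in\Pi\cap Q}zA^{\operatorname{dep}(y)}\le C(z).$$

*Proof.* Since $d\ge3$, we have $\kappa:=A/B<1$. Choose $m_0\ge1$ with $4B\kappa^{m_0+1}\le1$.

First suppose $Q$ does not touch the origin. Truncate the depths at $I$, and let
$$F_I(z)=\sum_k\frac{z^k}{k!}\,\mathbf E_kA^{\sum\operatorname{dep}},$$
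where $\mathbf E_k$ refers to $k$ uniform points. The truncated Poisson expectation is $F_I(z)/e$. Write $F_I=E+G_I$, where $E(z)=\sum_{k\le m_0}z^k/k!$. Splitting into subcubes gives $F_0(z)=e^z$ and
$$F_I(z)=\big(E(z/B)+G_{I-1}(\kappa z)\big)^B.$$

For $z$ below a small constant, $G_I(z)\le2z^{m_0+1}$. Indeed, if this holds for $I-1$, then
$$G_I(z)\le e^z-E(z)+4B(\kappa z)^{m_0+1}\le2z^{m_0+1}.$$
Since $F_I(z)\le F_{I-1}(\kappa z)^B$, the function $F=\sup_IF_I$ is finite everywhere. It is $1+O(z)$ near zero.

A cube touching the origin has exactly one child that does so. Iterating bounds its generating function by $e^z\prod_{j\ge1}F(\kappa^jz)^B<\infty$. Now let $I\to\infty$. ∎

**Lemma 8 (Arbitrary subsets).** *There is $C_1\ge e$ such that every $Y\subset\Pi$ with $\#Y\le S/8$ admits a function $\Phi$ of bandwidth $O(1)$ with*
$$\Phi|_Y=0,\qquad\Phi(0)=1,\qquad\|\Phi\|_\infty\le\prod_{y\in Y}C_116^{\operatorname{dep}(y)}.$$

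*Proof.* Let $N=\#Y\ge1$ and $t_i=N16^{-i}$. We build $\Phi$ as a product and normalize at the end.

*Single factors.* For $y\in Y$, choose a coordinate $a$ with $|y^a|=|y|$, and put $j=\lfloor S/(2\max(N,|y|))\rfloor$. The factor
$$\tfrac12\big(1-e^{2\pi ij(z^a-y^a)/S}\big)$$
vanishes at $y$, is bounded by one, and has bandwidth at most $1/(2N)$. Its modulus at zero is at least $|y|/(2\max(N,|y|))$.

Use this factor when $|y|>N$, and also when $t_{i+1}<|y|\le t_i$ with $i\le\operatorname{dep}(y)$. In both cases the modulus at zero is at least $16^{-\operatorname{dep}(y)}/32$.

*Remaining points.* Suppose points remain in the shell $t_{i+1}<|y|\le t_i$. They lie in uncrowded cubes of side $\delta=8^{-i}$. In particular $|y|\ge\delta$, so $H_i:=t_i/\delta=N2^{-i}\ge1$. Split them into at most $2^dm_0$ classes, each of which is $\delta$-separated together with the origin.

Put $\omega=2\pi\lfloor S/(8N)\rfloor/S$, which lies in $[\pi/(8N),\pi/(4N)]$. The map
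$$\psi(z)=\big(\sin(\omega z^a)/(2\omega t_i)\big)_{a\le d}$$
sends each class, together with zero, to a $1/(4H_i)$-separated subset of $[-1/2,1/2]^d$.

Pull the image of the class back to the unit torus by $\xi\mapsto(\cos2\pi\xi^a)_a$, and apply Lemma 6 with $\epsilon=1/4$. By reflection symmetry we obtain an algebraic polynomial $P$ of degree $O(H_i)$. It vanishes on that image, is bounded by one on $[-1,1]^d$, and has $P(0)\ge1/2$.

The function $P\circ\psi$ has bandwidth $O(2^{-i})$. Since $|\psi|\le2\cdot16^i$ everywhere, Chebyshev's growth bound gives $\|P\circ\psi\|_\infty\le e^{C(i+1)H_i}$. As $\sum_i(i+1)H_i\lesssim N$, multiplying all the factors proves the lemma. ∎

**Lemma 9 (Lagrange functions).** *There is $C_2$ such that*
$$W_i=\inf\{\|\Phi\|_\infty:\Phi\in\mathcal P_{C_2\ell},\ \Phi(x_j)=\delta_{ij}\text{ for all }j\}$$
*satisfies $\mathbf P(W_i>t)\lesssim t^{-2.1}+e^{-\ell/4}$.*

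*Proof.* Translate $x_i$ to the origin and dilate by $S$. The process $\Pi$ has at least $n$ points with probability at least $1/2$, and adding points increases $W_i$. So it suffices to construct a function that vanishes on $\Pi$.

Give each point the weight $\operatorname{wt}(y)=\log(C_116^{\operatorname{dep}(y)})\ge1$. Process the dyadic cubes of side $2^j$, for $j=0,\dots,\log_2S-1$, in increasing order. A unit cube receives its own points, and a larger cube receives the points passed on by its children. A cube keeps everything it receives if it does not touch the origin and the received weight is at most $c_j=c(j+1)^3$. Otherwise it passes everything on. Here $c$ is a large integer.

*Kept points.* Those at level $j$ split into at most $2^dc_j$ classes that are $2^j$-separated and at distance at least $2^j$ from zero. Apply Lemma 6 to each class with $\epsilon_j=(j+1)^{-5}/4$, and multiply the results. The product vanishes on all kept points and is bounded by one. Its bandwidth is
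$$O\Big(\sum_jc_j2^{-j}\epsilon_j^{-1/(d+1)}\Big)=O(1).$$
Its value at zero is bounded below because $\sum_jc_j\epsilon_j<\infty$.

*Other points.* Let $I_j$ and $O_j$ be the weights received and passed on by a level-$j$ cube that does not touch the origin. Put $\vartheta_j=2.1+0.1/(j+1)$. By Lemma 7, $\mathbf Ee^{\vartheta_0I_0}\le C_3$ for some $C_3\ge2^{2^d}$. If $\mathbf Ee^{\vartheta_jI_j}\le C_3$ and $c$ is large, then
$$\mathbf Ee^{\vartheta_{j+1}O_j}\le1+C_3e^{-(\vartheta_j-\vartheta_{j+1})c_j}\le1+2^{-j}.$$
Independence of the children gives $\mathbf Ee^{\vartheta_{j+1}I_{j+1}}\le C_3$. So both bounds hold for all $j$.

Let $Y$ be the set of points that are never kept. It consists of the points in the $2^d$ unit cubes at the origin, together with those passed on by cubes that miss the origin but whose parents touch it. These cubes are disjoint, and there are at most $4^d$ per level. Therefore
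$$\mathbf Ee^{2.1\operatorname{wt}(Y)}\lesssim\prod_j(1+2^{-j})^{4^d}\lesssim1.$$
In particular, $\#Y\le S/8$ except with probability $O(e^{-\ell/4})$.

Multiply by the function of Lemma 8, normalize at zero, and take the real part. The result has bandwidth $O(1)$ and supremum $O(e^{\operatorname{wt}(Y)})$. Markov's inequality gives the claim. ∎

*Proof of Lemma 4.* By Lemma 9, $\max_iW_i\le n$ with probability tending to one. On this event, let $\Phi_i$ attain $W_i$. For $\alpha\in\mathbb R^n$ and $\rho\ge2C_2\ell$, the function
$$f_\rho=\sum_i\alpha_i\,\Phi_i\,\chi_{\rho/(2d)}(\cdot-x_i)\in\mathcal P_\rho$$
on the unit torus interpolates $\alpha$. With $Z_i=\sum_j(1+\ell|x_i-x_j|)^{-d-1}$, we have
$$\|f_\rho\|_2^2\lesssim\rho^{-d}\sum_{i,j}\frac{|\alpha_i\alpha_j|W_iW_j}{(1+\rho|x_i-x_j|)^{d+1}}\le\rho^{-d}\sum_i\alpha_i^2W_i^2Z_i.$$

In the mixture representing $\lambda'$, the radii below $2C_2\ell$ have total weight at most $\theta N_{2C_2\ell}=o(1)$. Average $f_\rho$ over the other radii and apply (1). This gives
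$$\alpha^\top K_R^{-1}\alpha\le\sum_iD_i\alpha_i^2,\qquad D_i=C\min(W_i,n)^2Z_i.$$

The variable $D_i$ depends only on the differences $x_j-x_i$, so it is independent of $(x_i,y_i)$. Given $x_i$, the variable $Z_i$ is a sum of independent variables in $[0,1]$ with bounded total mean. All its moments are therefore bounded. Lemma 9 bounds $\mathbf E\min(W_i,n)^{2.05}$, and Hölder's inequality then bounds $\mathbf ED_i^{1.01}$. ∎

## Appendix C. Proofs of Corollaries 1–3

*Corollary 1.* We have $r_{\lfloor\varepsilon n\rfloor}\asymp n^\beta$, so (R) holds. Every fixed frequency is eventually in the smaller ball. Hence $\bar\eta_n-\frac n{n+\tau_n}\eta^*\to0$ in $L_2$. Apply Theorem 1 with $\delta=\gamma/2$. ∎

*Corollary 2.* If $b_n\ell\to0$, then $r_0\gtrsim b_n^{-d}\gg n$. So (R) holds and $\|\bar\eta_n\|_2\to0$, and Theorem 1 applies.

Otherwise $b_n\ell\gtrsim1$ along a subsequence. Let $\rho\asymp\ell$ be the radius corresponding to $\lambda_{(n+1)}$. For some $\delta>0$ and all $|m|_2\ge\rho$,
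$$\lambda_m/\lambda_{(n+1)}\lesssim(\rho/|m|_2)^{d+\delta}.$$
Thus $r_n\lesssim n$, and Theorem 2(b) applies. ∎

*Corollary 3.* By Theorem 1, statement 3 implies statements 1 and 2, and it implies that the fraction of support vectors tends to one.

If the SVM is consistent, then $\Theta_n(1)\to0$. Lemma 1(a) gives asymptotic SVP, and Theorem 1 gives (R) and $\bar\eta_n\to\eta^*$ in measure. The Fourier coefficients of $\bar\eta_n$ are dominated by those of $\eta^*$. The sequence is therefore precompact in $L_2$, and it converges there.

Suppose the MNI is consistent, and draw a second label vector $y'$ independently on the same inputs. Then $\sum_jw_j(x)(y_j-y'_j)\to0$ in probability. Given the inputs, the differences are independent, symmetric and bounded, with variance at least $2\gamma$. The Paley–Zygmund inequality shows that interpolation is harmless. Theorem 2(a) and Proposition 2 then give statement 3.

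Finally, if the fraction of support vectors tends to one, Theorem 1 gives (R). For a fixed kernel, Assumption 1 forces every $\lambda_m>0$, and $\tau_n\to0$. So $\bar\eta_n\to\eta^*$ in $L_2$. ∎
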